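\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Space-bounded Algorithmic Statistics\\
without the Nisan--Wigderson generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic statistics measures how well a finite set explains a string in two
ways: by the randomness deficiency and by the optimality deficiency. Milovanov
proved a space-bounded analogue of the theorem that connects them, for
families with at most $2^{\poly(n)}$ sets of $n$-bit strings that can be
enumerated in polynomial space. His proof relies on the Nisan--Wigderson
generator and on constant-depth circuits for counting.

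We give a short elementary proof of his theorem. Its only tool is the pairwise
independence of the values of a random affine map. With one more counting
argument we also prove, for each such family, the inequality between the two
deficiencies that he stated as a hypothesis.
\end{abstract}

\section{Introduction}
This section recalls the definitions, states the results and says where the
ideas come from.

Strings are binary and logarithms are taken to base $2$. In error terms,
$\log t$ stands for $\log(t+2)$. Kolmogorov complexity is denoted by $\C$.

\subsection{Algorithmic Statistics}
A \emph{model} for a string $x$ is a finite set $A \ni x$. Two numbers describe
its quality:
$$d(x \cnd A) := \log|A| - \C(x \cnd A), \qquad
\delta(x,A) := \C(A) + \log|A| - \C(x).$$
The \emph{randomness deficiency} $d$ is small when $x$ looks like a random
element of $A$. The \emph{optimality deficiency} $\delta$ is small when little
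is lost by describing first $A$ and then the position of $x$ in $A$.

\subsection{Space-bounded Algorithmic Statistics}
We use the definitions of \cite{mil}. Programs are run on a fixed universal
machine, which simulates any other machine with a constant additive overhead in
program length and a constant multiplicative overhead in space. Inputs are
read-only, and oracle queries are written in the working memory.

For a finite set $A$, let $\CD^m(A)$ be the length of a shortest program that
outputs $1$ on the elements of $A$, outputs $0$ on all other strings, and never
uses more than $m$ bits of memory. It is infinite if there is no such program.
Put $\CD^m(x) := \CD^m(\{x\})$. In $\CD^m(x \cnd A)$ the program has an oracle
for $A$, and in $\CD^m(A \cnd x)$ it is given $x$. These quantities do not
increase when $m$ grows. The space-bounded deficiencies are
$$d^m(x \cnd A) := \log|A| - \CD^m(x \cnd A),$$
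$$\delta^{m,s}(x,A) := \CD^m(A) + \log|A| - \CD^s(x).$$

\subsection{Descriptions of Restricted Type}
Suppose that models must be taken from a family $\A$, each member of which
consists of strings of one length. Let $\A_n$ consist of the members of $\A$
contained in $\{0,1\}^n$. Without resource bounds, Vereshchagin and Vit\'anyi
related the two deficiencies as follows. (We quote the result in the form given
in \cite{mil} and do not use it.)

\begin{theorem}[\cite{vv}]
\label{classic}
Let $\A$ be enumerable and let $x \in A \in \A_n$. Up to additive terms
$O(\log(\C(A)+n))$ we have \textup{(a)} $d(x \cnd A) \le \delta(x,A)$, and
\textup{(b)} $\delta(x,B) \le d(x \cnd A)$ for some $B \in \A$ containing $x$.
\end{theorem}

The family $\A$ is \emph{acceptable} if $|\A_n| \le 2^{\poly(n)}$ and the sets
of $\A_n$ can be numbered so that one algorithm, given $n$, $w$ and $y$,
decides in space $\poly(n)$ whether $y$ lies in the set number $w$. We write
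these numbers as strings of length $\ell = \poly(n)$. The set number $w$ is
denoted by $F_w$; it is empty if the number $w$ is not used.

Our purpose is to give a simple proof of the main theorem of \cite{mil}.

\begin{theorem}[{\cite[Theorem 4]{mil}}]
\label{main}
\textup{(a)} There are a polynomial $p$ and a constant $c$ such that for all
$m$, all finite sets $A$ and all $x \in A$ of length $n$,
$$d^m(x \cnd A) \le \delta^{m,s}(x,A) + c \log \CD^m(A),$$
where $s = p(m+n)$.\footnote{The error term is printed as $c\log(C^m(A))$ in
\cite{mil}. We read $C^m(A)$ as $\CD^m(A)$, as the proof there does.}

\textup{(b)} For every acceptable family $\A$ there is a polynomial $p$ such
that for all $m$ and all $x \in A \in \A_n$, some $B \in \A$ containing $x$
satisfies
\begin{itemize}
\item $\log|B| \le \log|A| + 1$;
\item $\CD^s(B) \le \CD^m(A) - \CD^s(A \cnd x) + O(\log(n+m))$,
\end{itemize}
where $s = p(m+n)$.
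\end{theorem}

The literal analogue of Theorem~\ref{classic}(b) was stated in \cite{mil} as
Hypothesis~1 and left open. The lemma behind our proof of Theorem~\ref{main}
gives it too. As in Theorem~\ref{main}(b), the polynomial and the constant
depend on the family.

\begin{theorem}
\label{hyp}
For every acceptable family $\A$ there are a polynomial $p$ and a constant $c$
such that for all $m$ and all $x \in A \in \A_n$, some $B \in \A$ containing
$x$ satisfies $\log|B| \le \log|A|+1$ and
$$\delta^{s,m}(x,B) \le d^s(x \cnd A) + c\log(n+m),$$
where $s = p(m+n)$.
\end{theorem}

Section~\ref{sec-main} contains the whole proof of Theorem~\ref{main}.
Section~\ref{sec-hyp} is needed only for Theorem~\ref{hyp}. Neither proof
relies on a cited result.

\subsection{The Earlier Proof and Related Work}
The only earlier proof of Theorem~\ref{main}(b) that we know is the one in
\cite{mil}. We keep its outline, which comes from the unbounded case
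\cite{vv}: if few models as good as $A$ contain $x$, then $A$ is simple given
$x$, and if many do, then one of them is simple. The difficulty is in the
second claim. It calls for a small subfamily, computable in small space, that
covers every string lying in many models.

In \cite{mil} the models are selected by independent coin tosses. Following
Musatov \cite{mus}, the coins are then replaced by the output of the
Nisan--Wigderson generator \cite{nw}, and a good seed is found by exhaustive
search. For this, a constant-depth circuit has to certify that the subfamily is
small. That step needs Ajtai's counting circuits \cite{ajtai}, a partition of
the family into blocks, and a binomial tail estimate.

We take the subfamily to be the union of the ranges of $n+1$ affine maps. It is
small by construction, and the maps are short enough to be searched through
directly. So the generator, the circuits, the blocks and the tail estimate are
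not needed.

The ingredients are classical. Linear hashing is due to Carter and Wegman
\cite{cw}, and Sipser \cite{sipser} applied it to distinguishing complexity.
Chor and Goldreich \cite{cg} observed that pairwise independent points hit
dense sets. Repeating an experiment until one outcome serves all inputs is
Adleman's argument \cite{adleman}. Combining the last two ideas is a standard
way to build hitting sets in parallel and distributed algorithms; see, for
example, \cite[Section~2.4]{gg}. What we add is the observation that this
suffices for Theorem~\ref{main}, and the deduction of Theorem~\ref{hyp}.

\section{Proof of Theorem~\ref{main}}
\label{sec-main}
Part (a) is routine, and we argue as in \cite{mil}.

\begin{proof}[Proof of Theorem~\ref{main}\textup{(a)}]
We must show that
$$\CD^s(x) \le \CD^m(x \cnd A) + \CD^m(A) + c\log \CD^m(A).$$
If $\CD^m(x \cnd A)$ or $\CD^m(A)$ is at least $n$, this follows from
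$\CD^s(x) \le n + O(1)$. Otherwise, run the shortest oracle program for $x$ and
answer its queries with the shortest program for $A$. This takes space
$O(m+n)$, and separating the two programs costs $O(\log \CD^m(A))$ bits.
\end{proof}

\subsection{Main lemma}
Part (b) rests on the following statement about arbitrary sets.

\begin{lemma}
\label{hit}
There is an algorithm with the following property. Let $0 \le k \le i$ be
integers, and let a set $S_y \subseteq \{0,1\}^i$ be given for each
$y \in \{0,1\}^n$. From $n,i,k$ and a subroutine that tests whether
$q \in S_y$, the algorithm enumerates a list of $(n+1)2^{i-k}$ strings that
meets every $S_y$ with $|S_y| \ge 2^k$. Apart from the space of the subroutine,
it uses space $\poly(n+i)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(b)} from Lemma~\ref{hit}]
Put $i = \CD^m(A)$ and $j = \lceil \log|A| \rceil$. The programs that we
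construct know $n$, reject all inputs of other lengths, and work in space
$\poly(m+n)$. Let $s = p(m+n)$ be a common bound on their space.

The number of $A$ in $\A_n$ describes $A$, so both $\CD^s(A)$ and
$\CD^s(A \cnd x)$ are at most $\ell + O(\log n)$. If $i \ge 2\ell$, we can
therefore take $B = A$. Assume that $i < 2\ell$.

For a program $q$, let $A_q$ be the set of $n$-bit strings on which $q$ outputs
$1$ within space $m$. For $y \in \{0,1\}^n$ define
$$S_y := \{ q \in \{0,1\}^i \mid y \in A_q,\ A_q \in \A_n,\ |A_q| \le 2^j \}.$$
Given $n,m,i,j$, we can test whether $q \in S_y$ in space $\poly(m+n)$. Indeed,
membership in $A_q$ is decided by simulating $q$, with a step counter to detect
loops. By running through all $n$-bit strings we can then count $A_q$ and
compare it with each $F_w$ in turn.

The set $S_x$ contains a shortest program for $A$. Let
$k = \lfloor \log|S_x| \rfloor$. The parameters $n,m,i,j,k$ take $O(\log(n+m))$
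bits in a self-delimiting code. From them and from $x$ we can enumerate $S_x$,
and the program for $A$ is specified by its position in this enumeration. Hence
\begin{equation}
\label{first}
\CD^s(A \cnd x) \le k + O(\log(n+m)).
\end{equation}
From the same parameters, \emph{without} $x$, we can enumerate the list of
Lemma~\ref{hit}. It contains some $q \in S_x$. The set $B := A_q$ belongs to
$\A$, contains $x$, and has at most $2^j \le 2|A|$ elements. It is specified by
the position of $q$ in the list. Hence
\begin{equation}
\label{second}
\CD^s(B) \le i - k + O(\log(n+m)).
\end{equation}
Adding \eqref{first} and \eqref{second} gives the theorem.
\end{proof}

\subsection{Affine maps. Proof of the main lemma}
\begin{proof}[Proof of Lemma~\ref{hit}]
Regard strings as vectors over the two-element field and put $N = 2^{i-k}$.
Choose a matrix $M$ and a vector $b$ uniformly and independently, and consider
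the map
$$h \colon \{0,1\}^{i-k} \to \{0,1\}^i, \qquad h(u) = Mu + b.$$
For $u \ne v$ the difference $h(u) - h(v) = M(u-v)$ is uniform, and $h(v)$ is
uniform for every fixed $M$. So the $N$ values of $h$ are uniform and pairwise
independent. If $S \subseteq \{0,1\}^i$ has exactly $2^k$ elements, the first
two terms of inclusion--exclusion give
$$\Pr[\,h(u) \in S \text{ for some } u\,] \ \ge\
N \cdot \frac{1}{N} - \binom{N}{2}\frac{1}{N^2} \ >\ \frac12 .$$
The same bound follows for larger sets $S$.

Call a tuple of affine maps $(h_0,\dots,h_n)$ \emph{good} if every $S_y$ with
$|S_y| \ge 2^k$ contains some value $h_t(u)$. A tuple of independent random
maps fails to be good with probability at most $2^n \cdot 2^{-(n+1)} < 1$, so a
good tuple exists.

A tuple occupies at most $(n+1)\,i\,(i+1)$ bits. To check whether it is good,
run through all $y$, count $S_y$, and if the count is at least $2^k$, look for
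$t$ and $u$ with $h_t(u) \in S_y$. This needs only the subroutine and a few
counters of length $O(n+i)$. The algorithm finds the lexicographically first
good tuple and enumerates its $(n+1)N$ values $h_t(u)$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{hyp}}
\label{sec-hyp}
We shrink the family of models in rounds, at least by half each time, and look
at the round in which $A$ is discarded. If $x$ lies in a large fraction of the
models of that round, Lemma~\ref{hit} gives a simple model for $x$. If not,
$x$ is simple given $A$. Rounds of a similar kind occur in parallel algorithms
for set cover \cite{brs} and in the space-bounded version of Muchnik's theorem
\cite{mus}, where their space is also estimated in the same way.

\begin{proof}[Proof of Theorem~\ref{hyp}]
Put $a = \CD^m(x)$ and $j = \lceil \log|A| \rceil$. As before, $s = p(m+n)$ is
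a common bound on the space of the programs that we construct. By the
definitions of the deficiencies, it suffices to find $B \in \A$ with $x \in B$,
$|B| \le 2^j$ and
\begin{equation}
\label{goal}
\CD^s(B) + \CD^s(x \cnd A) \le a + O(\log(n+m)).
\end{equation}
If $a \ge \ell + n$, then $B = A$ works. Assume that $a < \ell + n$. With $A_q$
as in Section~\ref{sec-main}, let
$$X := \{ y \in \{0,1\}^n \mid A_q = \{y\} \text{ for some } q \in \{0,1\}^a \}.$$
Then $x \in X$ and $|X| \le 2^a$, and membership in $X$ is decidable in space
$\poly(m+n)$ given $n,m,a$.

Fix an integer $r$ with $-1 \le r \le a+1$. Starting from
$H_0 := \{ w \in \{0,1\}^\ell : |F_w| \le 2^j \}$, define
\begin{align*}
R_t &:= \{ y \in X : |\{w \in H_t : y \in F_w\}| < 2^{-r}|H_t| \},\\
H_{t+1} &:= \{ w \in H_t : |F_w \cap R_t| \ge 2^{a-r+1} \}.
\end{align*}
Thus $R_t$ consists of the strings of $X$ that are rare in round $t$, and a
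model survives the round if it contains many of them. Counting the pairs
$(w,y)$ with $w \in H_t$ and $y \in F_w \cap R_t$ in two ways, we get
$$2^{a-r+1}\,|H_{t+1}| \le 2^a \cdot 2^{-r}|H_t|.$$
So $|H_{t+1}| \le |H_t|/2$, and $H_{\ell+1}$ is empty.

Given $n,m,a,j,r$ and $t \le \ell$, membership in $H_t$ and in $R_t$ is
decidable in space $\poly(m+n)$. Indeed, the tests for $R_t$ and $H_{t+1}$ run
through all $y$ and $w$, keep a few counters, and call the tests for $X$, $F_w$
and $H_t$. Successive calls reuse the same memory. The recursion has depth
$O(\ell)$, and each level needs space $\poly(m+n)$.

The number of $A$ lies in $H_0$, so it lies in $H_t \setminus H_{t+1}$ for some
$t \le \ell$, which depends on $r$. For this $t$ we have
\begin{equation}
\label{drop}
H_t \ne \varnothing \qquad\text{and}\qquad |A \cap R_t| < 2^{a-r+1}.
\end{equation}

\emph{Case 1: $x \in R_t$.} With an oracle for $A$ we can enumerate
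$A \cap R_t$ and specify $x$ by its position. By \eqref{drop},
\begin{equation}
\label{case1}
\CD^s(x \cnd A) \le a - r + O(\log(n+m)).
\end{equation}

\emph{Case 2: $x \notin R_t$.} Put $i = \lceil \log|H_t| \rceil$ and label the
elements of $H_t$, in lexicographic order, by the first $|H_t|$ strings of
length $i$. Let $S_y$ be the set of labels of those $w \in H_t$ for which
$y \in F_w$. We recover $w$ from its label by enumerating $H_t$, so membership
in $S_y$ is decidable in space $\poly(m+n)$. Since $x \in X \setminus R_t$, we
have $|S_x| \ge 2^{-r}|H_t| > 2^{i-r-1}$. Hence Lemma~\ref{hit} with
$k = \lfloor \log|S_x| \rfloor$ gives a list of at most $(n+1)2^{r+1}$ strings
that meets $S_x$. A position in this list specifies a set $B = F_w \in \A$ with
$x \in B$, $|B| \le 2^j$ and
\begin{equation}
\label{case2}
\CD^s(B) \le r + O(\log(n+m)).
\end{equation}

It remains to choose $r$. For $r = -1$ we are in Case~1, because
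$H_t \ne \varnothing$ gives $R_t = X$. For $r = a+1$ we are in Case~2, because
$A \cap R_t$ is empty by \eqref{drop}. So there is an $r$ such that Case~1
holds for $r-1$ and Case~2 holds for $r$. Adding \eqref{case1} for $r-1$ to
\eqref{case2} for $r$ gives \eqref{goal}.
\end{proof}

\section*{Open question}
The programs constructed above save space but may run for exponential time.
Under what assumptions do Theorems~\ref{main}(b) and~\ref{hyp} have
polynomial-time analogues?

\end{document}
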